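# Flow Matching on Subspace Data with Two Attention Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the weights of a flow-matching transformer must be when the data have a sub-Gaussian density on a linear subspace and time is clipped to a fixed interval. The latent input is cut into $L$ tokens of dimension $d\ge3$, and the accuracy $\epsilon$ tends to zero with $d$ and $L$ fixed. Our main result is a construction with two single-head attention layers whose weights are $\epsilon^{-O(\log(dL))}$ for every such density. It also applies to every smooth sequence-to-sequence map on a cube. It rests on a code with which one softmax head carries a separate message between every pair of tokens. For almost every centered Gaussian and $L\ge26$, we show that the optimal single-head exponent has order $L$ with one attention layer and order $1$ with two. The length-free weight bounds of Pi et al. (2026) therefore fail for their one-layer architecture, while two layers reduce the dependence on length to at most a logarithm.

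## 1. Introduction

We study the weight size that transformers need in order to represent flow-matching velocities. Pi et al. (2026) consider data on a $d_0$-dimensional subspace and reduce the velocity to a score on that subspace. They reshape the latent point and the time into $L$ tokens of dimension $d$, so that $dL=d_0+1$. They then approximate the score with one attention layer and weights of size $\epsilon^{-O(d)}$, and deduce the estimation rate $n^{-1/(16d+15)}$ up to logarithms.

Neither exponent involves $L$, so at a fixed patch dimension even the intrinsic dimension disappears. We ask how close to this a shallow transformer can come. The usual universal approximation argument packs the quantized sequence into one token. That token must then hold about $dL\log(1/\epsilon)$ bits, and the weights must be large enough to read them.

We show that a second attention layer avoids this packing. The first layer distributes small residues of the input among all tokens. Each token evaluates a local polynomial on its residues, and the second layer collects the answers. As $\epsilon\to0$, no token holds more than an $O(\log(dL)/L)$ fraction of the input bits.

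The table gives the least exponent $a$ for which weights of size $\epsilon^{-a}$ achieve velocity risk $\epsilon^2$. It assumes one head, token width $d\ge3$, length $L\ge26$ and a fixed clipped time interval. The constants in the table are absolute.

| Latent law | One attention layer | Two attention layers |
|---|---|---|
| Almost every centered Gaussian | $\Theta(L)$ | $\Theta(1)$ |
| Worst sub-Gaussian density | $\Omega(L)$ | $O(\log(dL))$ |

**Contributions.**

- **All-to-All Exchange through One Head.** A softmax head with scalar values can deliver a separate message from each token to each other token. For long messages, the number of bits used is within a constant factor of optimal (Theorem 3.1).
- **Two-Layer Approximation.** Two single-head layers approximate smooth maps and clipped velocities with exponent $O(\log(dL))$. The exponent is an absolute constant if tokens are widened by a factor $\log(dL)$ (Theorems 4.1 and 4.2). Empirical risk minimization over this class has velocity risk $1/n$ up to logarithms (Theorem 4.5).
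- **Lower Bounds.** For almost every centered Gaussian and long sequences, one single-head layer of width $d$ needs an exponent linear in $L$ (Theorem 4.3). Polynomial weights remain necessary at any fixed depth, width and number of heads (Theorem 4.4).

**Organization.** Section 2 fixes the model. Section 3 develops the exchange code. Section 4 states the approximation theorems, lower bounds and estimation rate. Section 5 discusses limitations. Full proofs are in the supplementary material.

### 1.1. Related Work

**Statistical Theory on Subspaces.** The velocity decomposition of Pi et al. (2026) adapts the score decomposition of Chen et al. (2023). Near-parametric score estimation at a fixed noise level is known for kernel estimators (Zhang et al., 2024; Wibisono et al., 2024). Theorem 4.5 transfers that rate to our transformer class. The rate itself is not new.

**Transformer Approximation.** Kajitsuka & Sato (2024) prove universality with one attention layer. For Hölder index $\gamma\le1$, Jiao et al. (2025) use one head, token width $d$ and hidden width $\epsilon^{-dL/\gamma}$. Jiao et al. (2024) exploit higher smoothness with a modified attention map and a depth that grows with the accuracy. We exploit higher smoothness with two softmax layers, one head and width $d$.

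**Attention as Communication.** Sanford et al. (2023) derive one-layer lower bounds from communication complexity. Yu et al. (2026a) prove a one-layer lower bound with exponent linear in $L$ for retrieval targets. Theorem 4.3 adapts their packing argument to smooth scores and mean-square error. Yu et al. (2026b) separate one layer from two on particular retrieval targets, whereas our upper bound covers all smooth maps. Sanford et al. (2024) simulate parallel protocols with an embedding dimension that grows with the number of messages per token.

**Coding and Fast Evaluation.** Our code is a form of interference alignment, which gives constant rate per user in all-to-all additive channels (Cadambe & Jafar, 2009; Motahari et al., 2014). Alignment by digit shifts appears in Cadambe et al. (2009). Cutting an argument into digit blocks of doubling length is the bit-burst method (Brent, 1976; Chudnovsky & Chudnovsky, 1990). Kedlaya & Umans (2011) evaluate polynomials through tables of residues.

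**Our Contribution.** We give an exact alignment code for gains that one softmax head produces, and combine it with these evaluation methods. To our knowledge, this is the first approximation theorem for all smooth maps, at fixed depth, token width and number of heads, whose exponent is sublinear in the sequence length.

## 2. Background

Write $[a]=\{0,\dots,a-1\}$. The letter $C$ denotes an absolute constant that may change between occurrences. Multiplicative constants, written $c$, $C'$, $O(\cdot)$ or $\Omega(\cdot)$, may depend on the dimensions, depth, number of heads, smoothness order, schedule and data law. They never depend on the accuracy, sample size, resolution, alphabets or network weights.

### 2.1. Flow Matching on a Subspace

**Assumption 2.1 (Sub-Gaussian Subspace Data).** *The data are $Uh$, where $U\in\mathbb R^{d_x\times d_0}$ has orthonormal columns and $h$ has a density $p(h)\le C_1e^{-C_2|h|^2/2}$. On a fixed interval $[t_0,T]\subset(0,1)$, the schedules $\mu_t,\sigma_t$ are positive and $C^\infty$, with $\dot\mu_t>0>\dot\sigma_t$.*

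This is the setting of Pi et al. (2026) without their Hölder condition. It is in force in every statement about velocities.

Let $Y_t=\mu_th+\sigma_t\eta$, with $\eta\sim N(0,I_{d_0})$ independent of $h$. Let $p_t$ be its density and $s^\star(y,t)=\nabla\log p_t(y)$ its score. Put
$$\kappa_t=\dot\sigma_t/\sigma_t,\qquad \alpha_t=\dot\mu_t/\mu_t,\qquad \beta_t=\sigma_t^2(\alpha_t-\kappa_t).$$
A latent field $s$ defines the velocity
$$u_s(x,t)=U[\alpha_tU^\top x+\beta_ts(U^\top x,t)]+\kappa_t(I-UU^\top)x.$$
By Theorem 3.1 of Pi et al. (2026), the true velocity is $u_{s^\star}$. The velocity risk is therefore
$$\mathcal R(s)=\frac1{T-t_0}\int_{t_0}^T\beta_t^2\,\mathbb E|s(Y_t,t)-s^\star(Y_t,t)|^2\,dt.$$
The factor $\beta_t$ is bounded above and away from zero.

### 2.2. Transformer Networks

Let $L\ge2$ and $D=dL$. We reshape an input in $\mathbb R^D$ into $d\times L$ form and pad it with zero rows to get $Z\in\mathbb R^{m\times L}$. The token width satisfies $m\ge\max\{d,3\}$; Pi et al. take $m=d\ge4$. Tokens are indexed by $[L]$. The layers are
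$$\mathrm{FF}(Z)=Z+W_2\,\mathrm{ReLU}(W_1Z+b_1\mathbf 1^\top)+b_2\mathbf 1^\top,$$
$$\mathrm{SA}(Z)=Z+\sum_{a=1}^HW_{OV}^aZ\,\mathrm{Softmax}(Z^\top W_{KQ}^aZ),$$
with column-wise softmax. A network of *depth* $\ell$ returns the first $d$ rows of
$$\mathrm{FF}_\ell\circ\mathrm{SA}_\ell\circ\cdots\circ\mathrm{FF}_1\circ\mathrm{SA}_1\circ\mathrm{FF}_0(Z+E).$$
For scores, $D=d_0+1$, the input is $(y,t)$, and the last output entry is discarded.

**Definition 2.1 (Size and Weight Exponent).** *The size of a network is the largest of $2$ and the spectral norms of all its $W_1,W_2,b_1,b_2,W_{KQ},W_{OV},E$. The exponent $\mathsf e_\ell(p)$ is the infimum of those $a>0$ such that, for all small $\epsilon$, some single-head network of depth $\ell$ and size at most $\epsilon^{-a}$ has $\mathcal R\le\epsilon^2$.*

## 3. Message Passing through One Head

### 3.1. All-to-All Exchange

Each token offers one value to a head and receives one weighted sum. The next theorem recovers separate messages from these sums. In it, $\xi_{ijr}$ is the $r$-th message from token $j$ to token $i$.

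**Theorem 3.1 (Exchange Code).** *Let $g\ge1$ and $A\ge2$ be integers, and put $q_i=(4L)^i$. There are integers $B\ge2$ and $V\le C_{L,g}A^{16gL}$, and maps $\mathrm{enc}_{i,r}:[A]\to\mathbb Z_{\ge0}$, with the following property. For any symbols $\xi_{ijr}\in[A]$, where $i,j\in[L]$ and $r\in[g]$, set*
$$v_j=\sum_{i,r}\mathrm{enc}_{i,r}(\xi_{ijr}),\qquad \rho_i=\sum_jB^{q_ij}v_j.$$
*Then $\rho_i<V$, and $\rho_i$ determines $(\xi_{ijr})_{j,r}$. Moreover, $\sum_jB^{q_ij}\le V$.*

*Proof Sketch.* Multiplication by $B^{q_ij}$ shifts base-$B$ digits. We reserve at least a $1/(8L)$ fraction of the digit positions for each receiver. At receiver $i$, the shifts move its own digits to otherwise empty positions. Digits meant for other receivers may collide, but only with each other. Section A gives the details. □

Any such code needs $V\ge A^{gL}$, so the exponent is optimal up to the factor $16$. The gains $B^{q_ij}$ are exponentials of a rank-one matrix, which is why one head can produce them.

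### 3.2. Two-Round Protocols

**Definition 3.1 (Protocol).** *A protocol has a resolution $M\ge2$, alphabet sizes $A_1,A_2\ge2$ and an output bound $K\le M$. It involves $D$ sources, $\nu=(m-2)L$ workers and $D$ outputs. Source $e$ holds $X_e\in[M]$.*

1. *Each source sends each worker a symbol in $[A_1]$. The last source also announces its full value to all workers.*
2. *Each worker sends each output a symbol in $[A_2]$.*
3. *Each output returns a number in $[-K,K]$.*

*Each party may apply arbitrary functions to what it holds or has received.*

For a real input $z\in\prod_eI_e$, cut each interval $I_e$ into $M$ equal cells and let $X_e$ be the cell index of $z_e$. Call $z$ *regular* if no entry lies in the last $M^{-2}$ fraction of its cell.

**Theorem 3.2 (Simulation).** *Suppose each $I_e\subset[-M,M]$ has length at least $1/M$, and put $\Gamma=MA_1^DA_2^\nu$. For every protocol, some single-head network of depth two computes its outputs exactly on regular inputs. The size and hidden widths are $O(\Gamma^C)$, with $\|W_{KQ}\|=O(\log\Gamma)$ and $\|W_{OV}\|\le1$. On every input, all output entries lie in $[-K,K]$.*

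*Proof.* The construction is in Section B. □

## 4. Main Theoretical Results (Weight Exponent Analysis)

**Proof Strategy and Role of the Exchange Code.** By Theorem 3.2, it suffices to design a protocol with short messages.

1. **Integer polynomials.** We approximate the target to accuracy $1/M$ by a rescaled integer polynomial in blocks of input digits. Blocks of doubling length keep its value at $O(M^2)$, whatever the degree.
2. **Residues.** Each worker evaluates the polynomial modulo its own prime of size $O(M^{2/\nu})$.
3. **Reconstruction.** Each output applies the Chinese remainder theorem.

### 4.1. Approximation with Two Attention Layers

**Theorem 4.1 (Smooth Maps).** *Let $k\ge2$, and let $f\in C^k([0,1]^D;\mathbb R^D)$ have all partial derivatives of order at most $k$ bounded by $1$. For every $\epsilon\in(0,1)$, some single-head network of depth two is within $\epsilon$ of $f$ in $L^2$. Its size and hidden widths are $O(\epsilon^{-a})$, where*
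$$a=C\Big(1+\frac Dk+\frac dm\log k\Big).$$

*Proof.* See Section C. □

**Remark 4.1 (Optimality at Moderate Smoothness).** These networks, with size and hidden widths at most $\Lambda$, have $O(\Lambda)$ parameters and metric entropy $O(\Lambda\log(\Lambda/\epsilon))$. The standard packing by disjoint bumps gives the $C^k$ ball $L^2$ entropy $\Omega(\epsilon^{-D/k})$. Any valid exponent in Theorem 4.1 is thus at least $D/k$. The theorem is optimal up to the constant $C$ when $k\le D/\log D$.

**Theorem 4.2 (Velocity Approximation).** *The following hold for all small $\epsilon$.*

*(i) Some single-head network of depth two has $\mathcal R\le\epsilon^2$, with size and hidden widths*
$$O\big(\epsilon^{-C(1+(d/m)\log D)}\big).$$
*Its outputs are $O(\sqrt{\log(1/\epsilon)})$, and it has $\|W_{KQ}\|=O(\log(1/\epsilon))$ and $\|W_{OV}\|\le1$. All constants, including the threshold for $\epsilon$, depend on $p$ only through $C_1,C_2$.*

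*(ii) If $p=N(0,\Sigma)$ with $\Sigma\succ0$, then size $O(\epsilon^{-C})$ suffices with one head at depth two. Size $O(\epsilon^{-CL})$ suffices with one head at depth one.*

*Proof.* See Section D. □

### 4.2. Lower Bounds

"Almost every $\Sigma$" refers to Lebesgue measure on positive definite matrices. Hidden widths are unrestricted in this subsection.

**Theorem 4.3 (One Attention Layer).** *Let $L\ge4$. Consider depth-one networks with $H$ heads, arbitrary biases and $W_{KQ}$, and*
$$\|W_1\|,\|W_2\|\le C_F,\qquad \|W_{OV}\|\le C_{OV},\qquad \|E\|\le C_E.$$
*Put $\Pi=1+(1+C_F^2)^2(1+C_E)C_{OV}$. For small $\epsilon$, the bound $\mathcal R\le\epsilon^2$ implies*
$$\Pi\ge c\,\epsilon^{-\gamma},\qquad \gamma=\frac r{H(m+1)}-1,$$
*in each of two cases.*

*(a) $p=N(0,\Sigma)$ for almost every $\Sigma$, and $r=d(L-2)$.*

*(b) $p$ is the Schwartz density (3) of Section E, and $r=d\lfloor(L-2)/2\rfloor$. Here the weights may depend on $t$. The bound is uniform over orthonormal latent bases sufficiently close to the standard basis up to signs.*

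*Proof.* See Section E. □

**Corollary 4.1.** *Let $m=d\ge4$ and $L\ge20$, and take the density (3). Consider single-head networks of depth one with the bounds in Theorem 4.1 of Pi et al. (2026):*
$$C_F=O(N^\beta\log N),\qquad C_{OV}=O(N^{-\beta}),\qquad C_E=O(1).$$
*For large $N$, all of them have $\mathcal R>N^{-0.97\beta}$. With that paper's choice $N^\beta=n^{1/(16d+15)}$ and the ordered sample PCA basis, every estimator in this class has $\mathbb E\mathcal R=\Omega(n^{-0.97/(16d+15)})$.*

*Proof.* Here $\gamma\ge9d/(d+1)-1\ge6.2$ and $\Pi=O(N^{3\beta}\log^4N)$. Accuracy $\epsilon=N^{-0.485\beta}$ would require $\Pi\ge cN^{3.007\beta}$. The second-moment matrix of (3) is diagonal with strictly decreasing entries. The sample PCA basis therefore lies in the neighborhood in (b) with probability tending to one. □

**Remark 4.2 (Scope).** The density (3) meets the assumptions of Pi et al. for every Hölder index $\beta$. Their Theorems 4.1 and 4.2 assert the rates above with $1$ in place of $0.97$, up to logarithms. Those statements leave the depth open, but their proofs use one single-head attention layer (their Lemma D.1 and Remark D.1). Corollary 4.1 refutes the two rates for that class.

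**Theorem 4.4 (Any Fixed Depth).** *Let $\ell\ge1$ and $d_0^2\ge12\ell m^2(L+H)$. For almost every $\Sigma$ and $p=N(0,\Sigma)$, every network of depth $\ell$, with $H$ heads and size $\Lambda$, satisfies*
$$\mathcal R\ge c\,\Lambda^{-C_\ell},$$
*where $C_\ell$ depends only on $\ell$.*

*Proof.* See Section F. □

**Corollary 4.2 (Exponents for Gaussian Data).** *Let $m=d\ge3$ and $L\ge26$. For almost every centered Gaussian $p$,*
$$L/10\le\mathsf e_1(p)\le CL,\qquad 1/C\le\mathsf e_2(p)\le C.$$

*Proof.* The upper bounds are Theorem 4.2(ii). Since $\Pi=O(\Lambda^6)$, Theorem 4.3(a) gives $\mathsf e_1\ge(3L-10)/24\ge L/10$. Theorem 4.4 applies at depth two because $(L-1/3)^2\ge24(L+1)$. □

### 4.3. Velocity Estimation

Given independent samples $x_1,\dots,x_n$, replace $U$ in $u_s$ by the top $d_0$ eigenvectors of $\sum_ix_ix_i^\top$. As in Pi et al. (2026), the empirical loss is
$$\frac1n\sum_{i=1}^n\mathbb E_{t,X_0}\big|u_s(\mu_tx_i+\sigma_tX_0,t)-\dot\mu_tx_i-\dot\sigma_tX_0\big|^2,$$
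where $t$ is uniform on $[t_0,T]$ and $X_0\sim N(0,I_{d_x})$.

**Theorem 4.5 (Velocity Estimation).** *Take the class of single-head networks of depth two that satisfy the size, width and output bounds of Theorem 4.2(i) at $\epsilon=n^{-1/2}$. Any measurable estimator that minimizes the empirical loss over this class to within $1/n$ has*
$$\mathbb E\mathcal R=O\big(n^{-1}(\log n)^{d_0/2+1}\big).$$

*Proof.* See Section G. □

## 5. Conclusion and Discussion

For clipped flow matching on sub-Gaussian subspace data, with one head and token width $d\ge3$, the worst-case weight exponent is at least linear in $L$ at depth one. It is at most logarithmic at depth two. Two layers remove the dependence on $L$ entirely for centered Gaussian data, and for all such data when $m\ge d\log(dL)$.

**Limitations.** We do not know whether the logarithm is necessary at depth two when $m=d$. Our results concern exponents as $\epsilon\to0$. The constant in Theorem 3.1 is at least doubly exponential in $L$, and the construction assumes exact arithmetic. We do not claim that gradient descent finds it. The model has no layer normalization, the clipping times are fixed, and we prove no Wasserstein bound for the learned flow.

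## Impact Statement

This paper proves mathematical results and introduces no data or deployed system.

# Supplementary Material

## A. Proof of Theorem 3.1

**Step 1: Digit positions.** Put $G=4L$ and $P=G^L$, and write each $x\in[P]$ with $L$ base-$G$ digits. Let $\mathcal S_i$ consist of those $x$ whose digit in place $i$ is $0$ and whose other digits are all at least $2$. These sets are disjoint. By Bernoulli's inequality, each has size
$$n_0=(G-2)^{L-1}\ge G^{L-1}/2=P/(8L).$$

Let $x\in\mathcal S_i$, $x'\in\bigcup_{i'}\mathcal S_{i'}$ and $j,j'\in[L]$. We claim that
$$x+jq_i=x'+j'q_i\quad\Longrightarrow\quad j=j'\text{ and }x=x'.\tag{1}$$
Indeed, $x'=x+(j-j')G^i$.

- If $j>j'$, digit $i$ becomes $j-j'$ and the others are unchanged, so $x'$ has no zero digit.
- If $j<j'$ and $i<L-1$, digit $i$ becomes $G-(j'-j)$ and digit $i+1$ drops by one. Again $x'$ has no zero digit.
- If $j<j'$ and $i=L-1$, then $x'<0$.

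Each case contradicts the choice of $x'$.

**Step 2: Encoding.** Let $b=\lceil A^{1/n_0}\rceil$ and $B=Lb^g$. Write $\xi\in[A]$ with $n_0$ base-$b$ digits $\xi[x]$, indexed by $x\in\mathcal S_i$. Define
$$\mathrm{enc}_{i,r}(\xi)=b^r\sum_{x\in\mathcal S_i}\xi[x]B^x.$$
The base-$B$ digit of $v_j$ at $x\in\mathcal S_i$ is $\sum_rb^r\xi_{ijr}[x]<b^g$. Its digits outside $\bigcup_i\mathcal S_i$ vanish.

**Step 3: Decoding.** The number $\rho_i$ is a sum of $L$ shifted digit strings with digits below $B/L$, so no carries occur. By (1), for $x\in\mathcal S_i$ its digit at $x+jq_i$ equals the digit of $v_j$ at $x$. These digits determine every $\xi_{ijr}$.

All positions involved are below $2P$. Thus $V=B^{2P}$ exceeds both $\rho_i$ and $\sum_jB^{q_ij}$. Finally,
$$V\le(L2^g)^{2P}A^{2gP/n_0}\le(L2^g)^{2P}A^{16gL}.\qquad\square$$

## B. Proof of Theorem 3.2

**Step 1: Tables.** Let $\Theta\ge1$. Take nodes in $[-\Theta,\Theta]$ with gaps at least $1/\Theta$, and prescribe values in $[-\Theta,\Theta]$ at them. Extend the piecewise linear interpolant as a constant beyond the extreme nodes. It equals a constant plus $\sum_ac_a\mathrm{ReLU}(\cdot-a)$, with at most $2\Theta^2+1$ terms and $|c_a|\le4\Theta^2$.

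Call the composition of such an interpolant with a linear form of norm at most $\Theta$ a *table*. The identity $-z=\mathrm{ReLU}(-z)-\mathrm{ReLU}(z)$ cancels the residual connection. Hence any map $\mathbb R^m\to\mathbb R^m$ whose coordinates are sums of $O(1)$ tables is a feed-forward layer of size and width $O(\Theta^3)$.

**Step 2: One attention step.** Call the first $m-2$ coordinates *channels*. Let $B,V$ come from Theorem 3.1. Suppose token $j$ holds integers $v_{j,c}\in[VM]$ in its channels and $(j,q_j)$ in its last two coordinates.

Take $W_{KQ}=(\log B)e_{m-1}e_m^\top$, and let $W_{OV}$ be $(2VM)^{-1}$ times the projection onto the channels. Attention leaves the last two coordinates unchanged. Channel $c$ of token $i$ becomes
$$v_{i,c}+\frac{\rho_{i,c}}{2VM\,\Upsilon_i},\qquad \rho_{i,c}=\sum_jB^{q_ij}v_{j,c},\qquad \Upsilon_i=\sum_jB^{q_ij}\le V.$$
The fraction lies in $[0,1/2)$.

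Add $VM$ times coordinate $m-1$ to this channel. The resulting linear form determines $i$, and its fractional part then determines $\rho_{i,c}$. Its possible values lie in $[0,LVM]$ and have gaps at least $1/(2V^2M)$. So if $\Theta\ge2LV^2M$, every function of $(i,\rho_{i,c})$ bounded by $\Theta$ is given by a table.

**Step 3: The first round.** Let $E$ add $3Mj$ to every coordinate of token $j$. On regular inputs, each input entry then determines $j$ and its own cell index $X_e$. Any function of this pair bounded by $\Theta$ is a table, once $\Theta\ge3LM^4$. To see this, put nodes at both ends of the regular part of every cell; the gaps are at least $M^{-4}$.

Identify the workers with the pairs $(i,c)$ of a token and a channel. In channel $c$, apply Theorem 3.1 with $g=d$ and $A=A_1$. Let $\xi_{ijr}$ be the symbol from the $r$-th source of token $j$ to worker $(i,c)$. Each $v_{j,c}$ is a sum of $d$ tables, and $j$ and $q_j$ are tables. This defines $\mathrm{FF}_0$, with $V=O(A_1^{16D})$.

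For the announcement, the last source also adds $VX_{\rm last}$ to each channel of its token. The channel values stay below $VM$. This adds $VB^{q_i(L-1)}X_{\rm last}$ to a number below $V$, so both parts can be recovered from $\rho_{i,c}$. After $\mathrm{SA}_1$, the pair $(i,\rho_{i,c})$ determines all that worker $(i,c)$ receives.

**Step 4: The second round.** Assign the $d$ output rows to channels, at most three to each. This is possible because $d\le3(m-2)$.

In channel $c$, apply Theorem 3.1 with $g=m-2$ and $A=A_2^3$. Let $\xi_{ijr}$ list the symbols from the $r$-th worker of token $j$ to the outputs of token $i$ assigned to $c$. By Step 2, each new channel value is a sum of $m-2$ tables, and the last two coordinates can be rewritten as tables. This defines $\mathrm{FF}_1$, with a new bound $V'=O(A_2^{48\nu})$.

After $\mathrm{SA}_2$, each output row is a single table with values in $[-K,K]$. This defines $\mathrm{FF}_2$ and gives the output bound on all inputs. One may take $\Theta=O(M^4+V^2M+V'^2M)=O(\Gamma^C)$ throughout. In both rounds $\log B=O(\log\Gamma)$. □

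## C. Proof of Theorem 4.1

After decreasing $k$ by at most a factor of two, assume $k=2^J$ with $J\ge1$.

**Lemma C.1.** *Let $Q\ge2$ be an integer and $M=Q^k$. Some protocol with $K=1$ computes $f(X/M)$ to within $O(1/M)$ for every $X\in[M]^D$, and has*
$$\Gamma=O\big(M^{3+D/k+6Jd/m}\big).$$

*Proof.* Group the base-$Q$ digits of each input into blocks:
$$\frac{X_e}M=\frac{a_{e,0}}Q+\sum_{l=1}^Ja_{e,l}\,Q^{-2^l},\qquad a_{e,0}\in[Q],\quad a_{e,l}\in[Q^{2^{l-1}}].$$
Fix a coordinate $f_o$ of $f$, and write $a_0=(a_{e,0})_e$. The Taylor polynomial of degree $k-1$ at $a_0/Q$ approximates $f_o(X/M)$ to within $O(Q^{-k})$.

Expand this polynomial in the variables $a_{e,l}$ with $l\ge1$. Give $a_{e,l}$ weight $2^{l-1}$, and let $w(\pi)$ be the total weight of a monomial $\pi$. There are $O(1)$ terms, each of the form
$$c_\pi(a_0)\,Q^{-2w(\pi)}\,\pi,\qquad |c_\pi(a_0)|=O(1),\qquad 0\le\pi\le Q^{w(\pi)}.$$
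The terms with $w(\pi)\ge k$ therefore contribute $O(1/M)$. Define the integer polynomial
$$\Phi_{o,a_0}=\sum_{w(\pi)<k}\big\lfloor c_\pi(a_0)\,Q^{2k-2w(\pi)}\big\rfloor\,\pi.$$
Rounding changes each term by at most $Q^{w(\pi)}\le M$. Hence
$$|M^{-2}\Phi_{o,a_0}-f_o(X/M)|=O(1/M),\qquad |\Phi_{o,a_0}|\le C'M^2.$$

By Bertrand's postulate, there are $\nu$ distinct primes $\mathfrak p_u=O(M^{2/\nu})$ whose product exceeds $2C'M^2$. Source $e$ sends worker $u$ the number $a_{e,0}$ and the $J$ residues $a_{e,l}\bmod\mathfrak p_u$.

The worker now knows $a_0$, and hence every polynomial $\Phi_{o,a_0}$. It evaluates each one modulo $\mathfrak p_u$ and sends the result to output $o$. That output recovers the integer value by the Chinese remainder theorem, divides by $M^2$, and clips to $[-1,1]$.

The alphabets have sizes $A_1=O(M^{1/k+2J/\nu})$ and $A_2=O(M^{2/\nu})$. The bound on $\Gamma$ follows from $D/\nu\le3d/m$. □

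Apply Theorem 3.2 with $I_e=[0,1]$. The error is $O(1/M)$ on regular inputs. The other inputs have measure at most $DM^{-2}$, and the error there is bounded. The $L^2$ error is thus $O(1/M)$, and we can choose $Q$ so that it is at most $\epsilon$ with $M=O(1/\epsilon)$. □

## D. Proof of Theorem 4.2

**Step 1: Smoothness of the score.** Let $\phi_t(y,h)$ be the density of $N(\mu_th,\sigma_t^2I)$ at $y$. It is uniformly bounded, and $p_t(y)=\mathbb E\phi_t(y,h)$. A ball whose radius depends only on $d_0,C_1,C_2$ carries half the mass of $p$. Hence $p_t(y)\ge ce^{-C'|y|^2}$.

For each integer $a\ge1$, take $\varrho$ to be a large multiple of $1+|y|$. The tail bound gives
$$\mathbb E[|h|^a\mid Y_t=y]\le\varrho^a+O(e^{C'|y|^2})\,\mathbb E[|h|^a\mathbf 1_{|h|>\varrho}]=O\big((1+|y|)^a\big).\tag{2}$$
Each derivative of $\phi_t$ in $(y,t)$ is $\phi_t$ times a polynomial in $(y,h)$ with bounded coefficients. By (2), each derivative of $s^\star$ is bounded by a polynomial in $|y|$. Also $|s^\star|=O(1+|y|)$.

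**Step 2: Part (i).** Let $R=C'\sqrt{\log(1/\epsilon)}$, with $C'$ so large that
$$\mathbb E\big[(R^2+|Y_t|^2)\mathbf 1_{\|Y_t\|_\infty\ge R}\big]\le\epsilon^3\quad\text{for all }t\in[t_0,T].$$
Let $k$ be the least power of two with $k\ge D$. Take $M=Q^k$ with $Q=\lceil\epsilon^{-2/k}\rceil$.

Rescale $[-R,R]^{d_0}\times[t_0,T]$ to the unit cube, and append a zero output to $s^\star$. By Step 1, the derivatives of this map up to order $k$ are bounded by some $R'$ that is polynomial in $R$. Apply Lemma C.1 to the map divided by $R'$. Multiply the outputs by $R'$ and clip them at a level $K=O(R)$ that bounds $s^\star$ on the box.

For small $\epsilon$, Theorem 3.2 applies to this protocol on the original box. Regular inputs, irregular inputs and inputs outside the box give
$$\mathcal R=O\big(R'^2M^{-2}+R^{d_0+2}M^{-2}+\epsilon^3\big)\le\epsilon^2.$$
The bounds on the network follow from Theorem 3.2 and Lemma C.1.

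**Step 3: Part (ii) at depth two.** Here $s^\star(y,t)=-S_ty$, where $S_t=(\mu_t^2\Sigma+\sigma_t^2I)^{-1}$. Use the same box and resolution. Let $\tau$ be the announced index of the time cell. Let $\bar S_\tau$ be the entrywise floor of $MS_t$ at the left end of that cell, and put $\bar y_e=2X_e-M$ for the spatial entries. Then
$$-RM^{-2}\bar S_\tau\bar y=s^\star(y,t)+O(R/M),$$
and $\bar S_\tau\bar y$ has integer entries of size $O(M^2)$.

Choose primes as in Lemma C.1. Each source sends $X_e\bmod\mathfrak p_u$ to worker $u$, which computes $\bar S_\tau\bar y\bmod\mathfrak p_u$. The outputs reconstruct and rescale. Now $A_1,A_2=O(M^{2/\nu})$, so $\Gamma=O(M^9)$. The risk is bounded as in Step 2.

**Step 4: Part (ii) at depth one.** Assign the $d$ sources of each token to channels, at most three to each. In each channel, use Theorem 3.1 with $g=3$ and $A=M$ to send their full indices to every token. Announce $\tau$ as in Section B.

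After one attention layer, each entry of $-RM^{-2}\bar S_\tau\bar y$ is a sum over channels of tables with values $O(R)$. Since $V=O(M^{48L})$, the size is $O(M^{CL})$. The risk is again bounded as in Step 2. □

## E. Proof of Theorem 4.3

**Lemma E.1.** *Let $x$ be uniform on a fixed cube in $\mathbb R^r$ and fill a set $\mathcal I$ of tokens, with $0\notin\mathcal I$. Let an independent random vector $u$ fill some entries of the tokens outside $\mathcal I\cup\{0\}$. Fix all other entries, and suppose all inputs are $O(1)$. Suppose that*
$$\mathbb E_u|f(x,u)-f(x',u)|\ge c_0|x-x'|\quad\text{for all }x,x'.$$
*If the first output entry $\hat f$ of a depth-one network satisfies $\mathbb E|\hat f-f|\le\delta\le1$, then $\Pi\ge c\delta^{-\gamma}$.*

*Proof.* The tokens entering attention lie in a convex set of diameter at most $\Delta=C'(1+C_F^2)(1+C_E)$. The query of token $0$ is fixed. For head $a$, let $\Upsilon_a(x)$ and $\Upsilon_a'(u)$ be the sums of exponentiated logits over $\mathcal I$ and over its complement. Let $\bar v_a(x)$ and $\bar v_a'(u)$ be the corresponding weighted averages of tokens. The head contributes
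$$W_{OV}^a\big[\theta_a\bar v_a(x)+(1-\theta_a)\bar v_a'(u)\big],\qquad \theta_a(x,u)=\frac{\Upsilon_a(x)}{\Upsilon_a(x)+\Upsilon_a'(u)}.$$
The sign of $\theta_a(x,u)-\theta_a(x',u)$ does not depend on $u$. With $\bar\theta_a=\mathbb E_u\theta_a$, this gives
$$\mathbb E_u|\theta_a(x,u)-\theta_a(x',u)|=|\bar\theta_a(x)-\bar\theta_a(x')|.$$
The vector $\chi(x)=(\bar v_a(x)/\Delta,\bar\theta_a(x))_a$ lies in a subset of $\mathbb R^{H(m+1)}$ of diameter $O(1)$. The last layer is $(1+C_F^2)$-Lipschitz, so
$$\mathbb E_u|\hat f(x,u)-\hat f(x',u)|\le O(\Pi)\,|\chi(x)-\chi(x')|.$$

By Markov's inequality, $\mathbb E_u|\hat f-f|\le2\delta$ on at least half of the cube. That set contains $\Omega(\delta^{-r})$ points at mutual distance at least $5\delta/c_0$. Their images under $\chi$ are $\Omega(\delta/\Pi)$-separated. Comparing volumes gives $\delta^{-r}=O((\Pi/\delta)^{H(m+1)})$. □

We apply the lemma with $f=s_1^\star$. On a fixed cube, $p_t$ is bounded below. If $\mathcal R\le\epsilon^2$, then Cauchy–Schwarz and Fubini let us fix the remaining entries so that $\delta=O(\epsilon)$. It remains to check the separation hypothesis.

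**Case (a).** Let $x$ fill tokens $1,\dots,L-2$, and let $u=t$ be uniform on $[t_0,T]$. Almost every $\Sigma$ has distinct eigenvalues $\lambda_l$ and unit eigenvectors $w_l$ with $\langle e_1,w_l\rangle\ne0$. For $v\ne0$,
$$e_1^\top S_tv=\mu_t^{-2}\sum_l\frac{\langle e_1,w_l\rangle\langle v,w_l\rangle}{\lambda_l+\sigma_t^2/\mu_t^2}.$$
The sum is a nonzero rational function of the strictly decreasing quantity $\sigma_t^2/\mu_t^2$. Hence $v\mapsto\mathbb E_t|e_1^\top S_tv|$ is a norm, which gives the hypothesis.

**Case (b).** Choose two disjoint sets of $\lfloor(L-2)/2\rfloor$ tokens among $1,\dots,L-2$. Denote their entries by $x,u\in\mathbb R^r$. Let $\Sigma$ be diagonal with strictly decreasing positive entries, and let $\mathsf n_\Sigma$ be the density of $N(0,\Sigma)$. Define
$$p(h)=\mathsf n_\Sigma(h)\Big(1+\frac{\sin h_1}{2r}\sum_{l=1}^r\sin x_l\sin u_l\Big).\tag{3}$$
Each perturbing term is odd in three different coordinates. Thus $p$ is a probability density with second-moment matrix $\Sigma$. It is a Schwartz function and satisfies Assumption 2.1.

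Under $N(0,\Sigma)$, the coordinates of $h$ given $Y_t=y$ are independent Gaussians. Their means are positive multiples of the coordinates of $y$. Writing $x,u$ now for entries of $y$, we obtain
$$p_t(y)=\mathsf n_{S_t^{-1}}(y)\Big(1+\sin(\omega y_1)\sum_l\vartheta_l\sin(\omega_l'x_l)\sin(\omega_l''u_l)\Big).$$
All coefficients are positive and continuous in $t$. So $\mathsf J_t=\nabla_x\nabla_us_1^\star(0,t)$ is diagonal and uniformly invertible. Changing signs of coordinates changes only the signs of its entries.

Fix a small $\varsigma>0$. By continuity, the mixed derivative stays within $\varsigma$ of $\mathsf J_t$ on some cube $[-\varrho,\varrho]^{d_0}$, for all $t$ and all sufficiently nearby bases. On this cube, $\psi(u)=f(x,u)-f(x',u)$ satisfies
$$\big|\psi(u)-\psi(0)-(x-x')^\top\mathsf J_tu\big|\le\varsigma|x-x'||u|.$$
Take $u$ uniform on $[-\varrho,\varrho]^r$. By its symmetry,
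$$\mathbb E_u|\psi(u)|\ge\mathbb E_u|(x-x')^\top\mathsf J_tu|-\varsigma\sqrt r\varrho|x-x'|\ge c\varrho|x-x'|.$$
In this case $t$ is one of the fixed entries, so the weights may depend on it. □

## F. Proof of Theorem 4.4

Below, $C_\ell$ depends only on $\ell$ and may grow from line to line. Consider a network $s$ of size at most $\Lambda$ with $\mathcal R(s)\le\epsilon^2\le1$, and restrict to $y\in[0,1]^{d_0}$. All intermediate tokens have norm $O(\Lambda^{C_\ell})$.

**Step 1: Variation along lines.** For a Lipschitz function $\varphi$ on $[0,1]$ whose derivative has bounded variation, set $\|\varphi\|_*=\sup|\varphi'|+\mathrm{TV}(\varphi')$.

If $\varphi$ is scalar, the Jordan decomposition of $\varphi'$ gives $\varphi=\varphi_1-\varphi_2$, with both $\varphi_i$ convex and $\|\varphi\|_*$-Lipschitz. A convex $K$-Lipschitz function has $\|\cdot\|_*\le3K$. Since $\mathrm{ReLU}(\varphi)=\max(\varphi_1,\varphi_2)-\varphi_2$, we get $\|\mathrm{ReLU}(\varphi)\|_*\le6\|\varphi\|_*$.

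Sum over hidden units and use $\|W_1\|_F\|W_2\|_F\le m\Lambda^2$. A feed-forward layer therefore multiplies $\|\cdot\|_*$ by $O(\Lambda^2)$, whatever its width. An attention layer is smooth, with first and second derivatives $O(\Lambda^{C_\ell})$ on the relevant ball. It maps $\varphi$ to a function with $\|\cdot\|_*=O(\Lambda^{C_\ell}(1+\|\varphi\|_*)^2)$. Thus $\|s\|_*=O(\Lambda^{C_\ell})$ along every coordinate line.

**Step 2: An accurate Jacobian.** For scalar $\psi$ and any integer $N_0\ge1$,
$$\int_0^1|\psi'|\le18N_0\int_0^1|\psi|+\frac{\mathrm{TV}(\psi')}{N_0}.$$
To see this, cut $[0,1]$ into $N_0$ equal intervals $I$. The first and last thirds of $I$ each contain a point where $|\psi|\le3N_0\int_I|\psi|$. The slope between these points has magnitude at most $18N_0^2\int_I|\psi|$. On $I$, the derivative differs from this slope by at most its variation there. Integrate and sum over $I$.

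Apply the inequality to the coordinates of $s(y,t)+S_ty$ along coordinate lines, with $N_0=\lceil\epsilon^{-1/2}\rceil$. Integrating over the other variables shows that
$$\|\nabla_ys(y,t)+S_t\|=O(\Lambda^{C_\ell}\sqrt\epsilon)\tag{4}$$
on a set of $(y,t)$ of positive measure.

**Step 3: The possible Jacobians.** For locally Lipschitz $\varphi$, we have $\nabla\mathrm{ReLU}(\varphi)=\mathbf 1_{\varphi>0}\nabla\varphi$ almost everywhere. So $\nabla_ys=\Psi(\theta)$ almost everywhere, where $\Psi$ is a fixed smooth map given by the chain rule. The vector $\theta$ lists:

- the $(\ell+1)L$ token-wise feed-forward Jacobians, each of shape $m\times m$;
- the $\ell$ inputs to the attention layers;
- the $2\ell H$ attention matrices.

We have $|\theta|=O(\Lambda^{C_\ell})$, and $\Psi$ is $O(\Lambda^{C_\ell})$-Lipschitz on that ball. The dimension of $(\theta,t)$ is
$$P=(\ell+1)Lm^2+\ell Lm+2\ell Hm^2+1\le3\ell m^2(L+H).$$
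By hypothesis, the symmetric $d_0\times d_0$ matrices have dimension at least $2P$.

**Step 4: Generic covariances avoid them.** Fix a compact set $\mathcal K$ of positive definite matrices, and let $\delta\le1$. Cover the range of $(\theta,t)$ by $O((\Lambda^{C_\ell}/\delta)^P)$ pieces on which $\Psi(\theta)$ and $t$ vary by at most $\delta$.

Call $\Sigma\in\mathcal K$ exceptional if $\|\Psi(\theta)+S_t\|\le\delta$ for some $(\theta,t)$ in this range. Since $\Sigma=\mu_t^{-2}(S_t^{-1}-\sigma_t^2I)$, the exceptional matrices from one piece form a set of diameter $O(\delta)$. Their total measure is therefore $O((\Lambda^{C_\ell}\delta)^P)$.

Take $\delta=\Lambda^{-C_\ell-1}$ and $\Lambda=2^i$. By Borel–Cantelli, almost every $\Sigma\in\mathcal K$ is exceptional for only finitely many $i$. For such $\Sigma$, (4) forces $\epsilon\ge c\Lambda^{-C_\ell}$ for all large dyadic $\Lambda$. Rounding the size up and decreasing $c$ covers all sizes. Countably many sets $\mathcal K$ exhaust the positive definite matrices. □

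## G. Proof of Theorem 4.5

**Step 1: Reduction.** For $n\ge d_0$, the samples span the subspace almost surely, so the PCA basis is a rotation of $U$. In the true latent coordinates, the class becomes a data-dependent class of fields bounded by $O(\sqrt{\log n})$. The tail bound in Assumption 2.1 is rotation invariant. By Theorem 4.2(i), the class always contains some $s_0$ with $\mathcal R(s_0)\le1/n$.

Let $\hat p_t=n^{-1}\sum_i\phi_t(\cdot,h_i)$ and $s_n=\nabla\log\hat p_t$. Write
$$\|s\|_n^2=\frac1{T-t_0}\iint\beta_t^2|s|^2\hat p_t\,dy\,dt.$$
In the empirical loss, the normal residual vanishes and the tangent residual is $\beta_t(s-\nabla_y\log\phi_t(\cdot,h_i))$. Expanding the square shows that the loss is $\|s-s_n\|_n^2$ plus a term independent of $s$. The estimator $\hat s$ thus satisfies
$$\|\hat s-s^\star\|_n\le\|s_0-s^\star\|_n+2\|s_n-s^\star\|_n+n^{-1/2}.$$
Each of $p_t,\hat p_t$ is at most twice the other plus $2(\sqrt{p_t}-\sqrt{\hat p_t})^2$. Hence
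$$\mathcal R(\hat s)=O\Big(\frac1n+\iint\Big[\hat p_t|s_n-s^\star|^2+(\log n+|y|^2)(\sqrt{p_t}-\sqrt{\hat p_t})^2\Big]dy\,dt\Big).\tag{5}$$

**Step 2: Pointwise bounds.** Fix $(y,t)$ and put $\phi_i=\phi_t(y,h_i)=O(1)$. Then $\mathrm{Var}(\hat p_t)=O(p_t/n)$, so
$$\mathbb E(\sqrt{p_t}-\sqrt{\hat p_t})^2=O(\min\{p_t,1/n\}).$$
Let $\zeta_i=\nabla_y\log\phi_i-s^\star$. We have $\mathbb E\phi_i\zeta_i=0$, and (2) gives $\mathbb E\phi_i|\zeta_i|^2=O((1+|y|^2)p_t)$. By Cauchy–Schwarz,
$$\Xi:=\hat p_t|s_n-s^\star|^2=\frac{|n^{-1}\sum_i\phi_i\zeta_i|^2}{\hat p_t}\le\frac1n\sum_i\phi_i|\zeta_i|^2.$$
In particular, $\mathbb E\Xi=O((1+|y|^2)p_t)$.

The middle expression shows that the event $\hat p_t\ge p_t/4$ contributes $O((1+|y|^2)/n)$ to $\mathbb E\Xi$. The opposite event implies $n^{-1}\sum_{j\ne i}\phi_j<p_t/4$ for each $i$. This last event is independent of $h_i$ and has probability $O(1/(np_t))$ by Chebyshev's inequality. By the right-hand expression, the opposite event also contributes $O((1+|y|^2)/n)$.

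**Step 3: Integration.** The integrand in (5) therefore has expectation
$$O\big((\log n+|y|^2)\min\{p_t(y),1/n\}\big).$$
Its integral over a ball of radius $C'\sqrt{\log n}$ is $O(n^{-1}(\log n)^{d_0/2+1})$. For large $C'$, the sub-Gaussian tail makes the integral outside the ball $O(1/n)$. □
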